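\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{Gradient Flow Makes Wide Stochastic Neural Networks Deterministic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much randomness is left in a wide stochastic network after training. Ziyin et al.\ (2022) showed that, at a global minimum of the squared loss, the predictive variance on the training set vanishes with the width. They left open what happens at local minima and at test inputs. We prove that gradient flow from a random initialization removes the variance. For tanh-like networks of any fixed depth with dropout in every hidden layer, and for a class of convex losses, the variance falls from order one to the optimal order $1/\text{width}$ in logarithmic time, uniformly over all inputs. This requires the initial readout or the hidden learning rate to be below a width-independent constant. For one hidden layer no such condition is needed, and the test variance of a ReLU network vanishes exactly on the convex hull of the training inputs. Finally, the conclusion is false for arbitrary local minima: strict local minima with variance of order one exist at all large widths.
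\end{abstract}

\section{Introduction}
A network trained with dropout \citep{srivastava} has a random output, and the spread of that output is often used as a measure of uncertainty \citep{gal}. \citet{ziyin} proved that this spread can disappear. They consider an overparametrized network with one stochastic layer, trained with the squared loss. At a global minimum, its variance on the training set tends to zero as the layer widens. Their proof builds a network of small loss by averaging copies of an interpolating one, and compares the minimizer with it. It therefore says nothing about the parameters that an optimizer finds, or about unseen inputs. The authors name these as their two main limitations. They also conjecture that vanishing variance remains highly likely at local minima, and that it extends to other losses, possibly convex ones.

Here we replace the global minimum by the outcome of training. Let $n$ be the width.
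\begin{itemize}
\item Theorem~\ref{thm:deep} treats deep networks with noise in every hidden layer. Under a width-independent smallness condition, gradient flow brings the loss to $O(1/n)$ in time $O(\log n)$, and the loss stays there. The variance is then $O(1/n)$ simultaneously at \emph{every} input, up to times of order $n$ in the standard parametrization. The order $1/n$ is optimal.
\item Theorem~\ref{thm:units} removes the smallness condition when the readout sees a wide layer of separately parametrized units. The units and their noise distribution are general. Corollary~\ref{cor:test} then determines the test inputs at which a one-hidden-layer ReLU network becomes deterministic.
\item Theorem~\ref{thm:local} shows that ``highly likely'' cannot be replaced by ``always.'' There are strict local minima whose variance does not vanish, but they are shallow.
\end{itemize}
The main new tool is a width-independent bound on the covariance of the hidden features. It holds on a whole neighborhood of the initialization, including weights that depend arbitrarily on the data and on the initial draw.

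\section{Related Works}
The closest work is \citet{ziyin}. Other studies of the dropout variance concern a single linear layer \citep{verdoja} or the Gaussian limit of untrained networks \citep{sicking}. \citet{foong} show that the variance of a one-hidden-layer ReLU dropout network is convex in the input. This observation is the convex-hull step of Corollary~\ref{cor:test}.

Convergence of dropout training is known for shallow ReLU networks in the kernel regime. \citet{mianjy} bound the classification error, and \citet{liao} bound the error of the averaged network with the output weights held fixed. Neither shows that the variance disappears. \citet{chizat} and \citet{maass} derive limits of dropout training for two-layer and residual networks on bounded time horizons. In their scalings, at a fixed dropout rate, the output is asymptotically deterministic from the start. We allow a variance of order one at initialization, and our training-set bounds hold for unbounded time.

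Several ideas in our proofs come from the theory of deterministic networks. These are convexity in the last layer \citep{daniely}, path-length bounds from a local Polyak--\L ojasiewicz inequality \citep{oymak,nguyen21}, Hermite lower bounds for feature Gram matrices \citep{nguyenmondelli}, and skip connections to the output \citep{nguyen19}. Our bad local minima combine the duplication of units \citep{fukumizu} with the design of labels \citep{ding}. The escape path recycles a unit, in the spirit of \citet{freeman}.

\section{Main Result}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\op}$ for the operator norm, and $\odot$ for the entrywise product. The letters $c,C$ denote positive constants that may change from line to line. They depend on the fixed ingredients of the problem, such as the data and the depth, but never on the width $n$, the time $t$ or the learning rates. All statements are for $n$ larger than such a constant.

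\subsection{Problem Setting}
The training set consists of distinct inputs $x_1,\dots,x_N\in\R^d$ with labels $y_1,\dots,y_N\in\R^k$.

\begin{definition}(\textit{Stochastic network.})
A stochastic network is $f(x)=a\,g_\theta(x,\epsilon)$, where $g_\theta$ is a vector of features that depends on a noise variable $\epsilon$, and the matrix $a$ is the readout. Its loss and predictive variance are
\[
R(a,\theta)=\sum_{i=1}^N\E_\epsilon\,\ell_i(f(x_i)),\qquad \Var[f(x)]=\E_\epsilon\|f(x)-\E_\epsilon f(x)\|^2 .
\]
\end{definition}

\begin{assumption}\label{as:loss}(\textit{Convex loss.})
Each $\ell_i:\R^k\to\R$ is convex with a Lipschitz gradient, $\ell_i(y_i)=0$, and $\ell_i(u)\ge c\min(\|u-y_i\|,\|u-y_i\|^2)$.
\end{assumption}
It follows that $\ell_i(u)\le C\|u-y_i\|^2$. Examples are the squared, Huber and log-cosh losses, and the binary cross-entropy with smoothed labels, minus its minimum. For the squared loss, $\sum_i\Var[f(x_i)]\le R$.

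\begin{definition}(\textit{Gradient flow.})
The parameters are divided into groups $w_\beta$ with learning rates $\eta_\beta\ge0$, and $\dot w_\beta=-\eta_\beta\nabla_\beta R$. Time is normalized so that the readout has rate $1$. We write $R(t)$ and $f_t$ for the loss and the network at time $t$.
\end{definition}
We assume that $R$ is either $C^1$, or locally Lipschitz and semialgebraic. The second case covers ReLU networks with dropout and the squared loss, and there $\nabla R$ means any Clarke subgradient. Its $a$-component is the ordinary partial gradient, because $R$ is convex and differentiable in $a$. In both cases the chain rule holds for almost every $t$ along absolutely continuous curves \citep{davis}, so
\begin{equation}\label{eq:energy}
-\dot R=\sum_\beta\eta_\beta\|\nabla_\beta R\|^2 .
\end{equation}
This identity rules out blow-up in finite time. Our results apply to every solution.

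\begin{assumption}\label{as:start}(\textit{Bounded start.})
$\|a(0)\|\le M$ and $R(0)\le M$ for an arbitrary constant $M$.
\end{assumption}
The usual readout has independent $\mathcal N(0,\alpha^2/n)$ entries, with $\alpha$ fixed. For the dropout networks defined below, Markov's inequality shows that it satisfies Assumption~\ref{as:start} with probability at least $1-C/M$, with $C$ independent of $M$.

\subsection{Convergence for Deep Networks}
\begin{definition}\label{def:deep}(\textit{Deep dropout network.})
Fix $L\ge2$. Let $g^0=x$ and
\[
z^l=W^lg^{l-1}+b^l\in\R^n,\qquad g^l=\epsilon^l\odot\sigma(z^l)\quad(1\le l\le L),\qquad f=a\,g^L .
\]
The masks $\epsilon^l_j$ are i.i.d.\ and bounded, with mean $1$ and variance $\lambda>0$. The activation is strictly increasing, with $\sigma(0)=0$, $|\sigma|\le1$, and $\sigma'$ bounded and Lipschitz. The hidden parameters $\theta=(W^l,b^l)_{l\le L}$ start at $\theta_0$, whose entries are independent. They are $\mathcal N(0,1/n)$ in $W^2,\dots,W^L$ and $\mathcal N(0,1)$ elsewhere. For some $\eta\ge0$, the learning rates are at most $\eta$ for $W^2,\dots,W^L$, and at most $\eta n$ for $W^1$ and the biases.
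\end{definition}
A tanh network with dropout at keep probability $p\in(0,1)$ is an example, with $\lambda=(1-p)/p$. Training all parameters at one rate corresponds to $\eta=1$, and so does the NTK parametrization \citep{jacot}. The maximal update parametrization \citep{yang} corresponds to $\eta\propto n$ and $\|a(0)\|^2=O(1/n)$.

\begin{theorem}\label{thm:deep}
Consider a deep dropout network under Assumption~\ref{as:loss}, and fix $M$. With probability at least $1-e^{-cn}$ over $\theta_0$, the following holds for all $a(0)$ and $\eta$ that satisfy Assumption~\ref{as:start} and
\begin{equation}\label{eq:small}
\eta\,\big(\|a(0)\|^2+1/n\big)\le c .
\end{equation}
Let $\Delta(t)=\|a(0)\|^2e^{-ct}+1/n$. Then
\begin{enumerate}
\item[(i)] $R(t)\le C\Delta(t)$ for all $t\ge1$;
\item[(ii)] $\sup_{x\in\R^d}\Var[f_t(x)]\le C\Delta(t)$ for all $0\le t\le cn/\eta$;
\item[(iii)] $\Var[f_0(x_1)]\ge c\|a(0)\|^2$, and $\Var[f_t(x_i)]\ge c/n$ whenever $t\ge C$ and $y_i\ne0$.
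\end{enumerate}
\end{theorem}

\noindent\textit{Proof Sketch.} The complete argument is in Appendices~\ref{app:reg} and~\ref{app:deep}. On a ball around $\theta_0$, the mean features have Gram matrix of order $n$, while the covariance of the features is of order one from above and below. Correcting the mean prediction therefore takes a readout change of order $n^{-1/2}$, and the variance is controlled by $\|a\|^2$. This gives two gradient inequalities. The first makes the flow fit the means quickly, and the second makes it shrink the readout exponentially. Together they bound the length of the trajectory, and \eqref{eq:small} keeps it inside the ball. $\square$

\begin{remark}
For the squared loss, (i) and (iii) show that the training variance is $\Theta(1/n)$ at every limit point of the flow, unless all labels vanish. We do not need to know whether that point is a global minimum. Since $\inf R\le\lim_tR(t)$, the conclusion of \citet{ziyin} for these networks also follows, with a rate and with noise in all layers. The readout norm can shrink by a factor of order $\sqrt n$ during training, and the proof does not linearize the network in its parameters.
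\end{remark}

Condition \eqref{eq:small} can be replaced by a short warm-up.

\begin{corollary}\label{cor:warm}
Let $a(0)$ satisfy Assumption~\ref{as:start} and let $\eta\le cn$. Train only the readout for a time $C\log(2+\eta)$, and then train all layers. On the event of Theorem~\ref{thm:deep}, its conclusions hold with time counted from the end of the warm-up.
\end{corollary}

\subsection{Convergence without a Smallness Condition}
\begin{definition}\label{def:units}(\textit{Wide layer of units.})
Let $g_\theta=(g_1,\dots,g_n,h)$. The scalar units $g_j$ are copies of one stochastic model, each with its own parameter $\xi_j$ of fixed dimension. At each $x_i$ they are uncorrelated, their mean $\phi_i(\xi_j)$ is continuous in $\xi_j$, and their variance is locally bounded in $\xi_j$. The $\xi_j(0)$ are i.i.d.\ from a fixed law with full support, and their learning rates are at most $1$. The block $h$ is any square-integrable stochastic block, possibly empty. It may depend on the units and on further parameters with any learning rates. The layer is \emph{overparametrized} if finitely many units, with some readout, can match all labels in the mean.
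\end{definition}
The conditions of uncorrelated noise and overparametrization are those of \citet{ziyin}. The noise may be additive or multiplicative, and its scale may be trained. Through $h$, the definition includes deep ReLU networks with dropout everywhere, provided that the first hidden layer is also connected to the output.

\begin{theorem}\label{thm:units}
Consider an overparametrized wide layer of units under Assumption~\ref{as:loss}. With probability at least $1-e^{-cn}$ over the $\xi_j(0)$, every gradient flow that satisfies Assumption~\ref{as:start} obeys
\[
R(t)\le C\Big(\frac1t+\frac1n\Big)\qquad\text{for all }t>0 .
\]
The constants do not depend on $h$.
\end{theorem}

\noindent\textit{Proof Sketch.} The complete argument is in Appendix~\ref{app:units}. A random initialization already contains order $n$ approximate copies of each unit needed in the averaging construction of \citet{ziyin}. By \eqref{eq:energy}, order $n$ of these copies survive until a time of order $n$. Convexity in $a$ lets the flow compete with the readout that averages them. $\square$

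\subsection{Application to Dropout with One Hidden Layer}
Consider the model used in the dropout experiments of \citet{ziyin},
\begin{equation}\label{eq:shallow}
f(x)=\sum_{j=1}^na_j\,\epsilon_j\,\sigma(w_j\cdot x+b_j),
\end{equation}
with the squared loss and independent Bernoulli masks, rescaled to mean $1$ and variance $\lambda>0$.

\begin{corollary}\label{cor:test}
Let the $(w_j,b_j)$ start as independent standard Gaussians, and let all learning rates be $1$.
\begin{enumerate}
\item[(i)] On the event of Theorem~\ref{thm:units} and under Assumption~\ref{as:start}, the bound $\Var[f_t(x)]\le C_x(1/t+1/n)$ holds for all $t>0$ in two cases. Either $\sigma$ is tanh or a leaky ReLU and $x$ is in the affine hull of the training inputs, or $\sigma$ is the ReLU and $x$ is in their convex hull.
\item[(ii)] Let $\sigma$ be the ReLU, let $x$ be outside the convex hull, and draw $a(0)$ independently with i.i.d.\ $\mathcal N(0,\alpha^2/n)$ entries. With probability at least $1-e^{-c_xn}$, $\Var[f_t(x)]\ge c_x\alpha^2$ for all $t\ge0$.
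\end{enumerate}
\end{corollary}
For $N>d$ inputs in general position, the affine hull is all of $\R^d$. The proof is in Appendix~\ref{app:units}.

\subsection{Local Minima}
\begin{theorem}\label{thm:local}
Consider \eqref{eq:shallow} with $\sigma=\tanh$ and $d=k=1$.
\begin{enumerate}
\item[(i)] Let $N\ge12$. For almost every $(x_1,\dots,x_N)$, there is a nonempty open set of label vectors for which, at every sufficiently large width, $R$ has a strict local minimum with $\sum_i\Var[f(x_i)]\ge c$.
\item[(ii)] For any training set, let $R_0$ be the loss at a stationary point. Either $R_0\le C/n$, or a continuous path leads from that point to a strictly smaller loss without exceeding $\big(1+\frac{1+\lambda}{\lambda n}\big)R_0$.
\end{enumerate}
\end{theorem}
In (i), $n-1$ identical units average out their own noise, and the last unit carries a separate feature alone. This differs from the noiseless case, where networks with $n\ge N$ have no suboptimal strict local minima \citep{li}. By Theorem~\ref{thm:units}, randomly initialized gradient flow avoids these minima with high probability. The proof is in Appendix~\ref{app:local}.

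\section{Discussion}
Vanishing variance is a property of training from a random initialization, and it fails for the set of all local minima. For the networks considered here, this confirms the likely-case conjecture of \citet{ziyin} and refutes its worst-case form. It also accounts for their observation that test variance falls together with training variance. In deep tanh-like networks both are controlled by $\|a\|^2$, so Monte Carlo dropout can report almost no uncertainty arbitrarily far from the data.

Our results have limits. They concern gradient flow on the noise-averaged loss, without weight decay. They require a linear readout, whereas the global-minimum theorem of \citet{ziyin} allows any Lipschitz output block. For deep networks with neither a skip connection nor a warm-up, we have not removed \eqref{eq:small}. Theorem~\ref{thm:deep} does not cover unbounded activations, and its bound at test inputs is proved only up to time $cn/\eta$.

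\appendix
\section{Proofs}
We use the following standard facts. See \citet{boucheron} for (F1)--(F4), and \citet{davidson} for the operator norm in (F2).
\begin{enumerate}
\item[(F1)] (Efron--Stein.) If $F$ is a square-integrable function of independent variables and $F^{(r)}$ is obtained by resampling the $r$th one, then $\Var F\le\frac12\sum_r\E(F-F^{(r)})^2$.
\item[(F2)] If $W\in\R^{n\times n}$ has i.i.d.\ $\mathcal N(0,1/n)$ entries and $F$ is $K$-Lipschitz, then $\PP(F(W)>\E F(W)+Ku)\le e^{-nu^2/2}$. Also $\PP(\|W\|_{\op}>3)\le e^{-n/2}$.
\item[(F3)] (Hoeffding.) An average of $n$ i.i.d.\ variables in $[-1,1]$ deviates from its mean by more than $u$ with probability at most $2e^{-nu^2/2}$.
\item[(F4)] (Paley--Zygmund.) $\PP(X^2\ge\frac12\E X^2)\ge(\E X^2)^2/(4\E X^4)$.
\item[(F5)] If $\sigma$ is continuous and not a polynomial, the functions $\sigma(w\cdot x+b)$ span a dense subspace of the continuous functions on any compact set \citep{leshno}. Hence the vectors $(\sigma(w\cdot x_i+b))_{i\le N}$ span $\R^N$.
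\end{enumerate}

\subsection{The Features near Initialization}\label{app:reg}
We work in the setting of Definition~\ref{def:deep}. Put $\bar g^l=\E_\epsilon g^l$, and let $G^l\in\R^{n\times N}$ have columns $\bar g^l(x_i)$. Define
\[
\|\theta\|_*^2=\sum_{l\ge2}\|W^l\|^2+\frac1n\Big(\|W^1\|^2+\sum_l\|b^l\|^2\Big).
\]

\begin{proposition}\label{prop:reg}
There is a constant $\rho>0$ such that, with probability at least $1-e^{-cn}$, every $\theta$ with $\|\theta-\theta_0\|_*\le\rho$ satisfies
\begin{enumerate}
\item[(P1)] $\|G^Lu\|^2\ge cn\|u\|^2$ for all $u\in\R^N$;
\item[(P2)] $\Cov_\epsilon[g^L(x)]\preceq CI$ for all $x\in\R^d$;
\item[(P3)] $\PP_\epsilon\big(|v\cdot g^L(x_1)-y|\ge c\|v\|\big)\ge c$ for all $v\in\R^n$ and $y\in\R$.
\end{enumerate}
\end{proposition}
For discrete masks, a Lipschitz bound alone does not give (P2), because changing one mask is not an infinitesimal change. The first lemma controls the resulting second-order terms. Let $\|J\|_4=(\sum_{j,r}J_{jr}^4)^{1/4}$.

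\begin{lemma}\label{lem:four}
Let $\mathcal E_l$ be the event that, for all $1\le m<q\le l$ and all diagonal matrices $D^{m+1},\dots,D^{q-1}$ with entries in $[-1,1]$,
\[
\|W_0^q\|_{\op}\le3,\qquad\|W_0^qD^{q-1}W_0^{q-1}\cdots D^{m+1}W_0^{m+1}\|_4\le3^L(2+2\sqrt L).
\]
Then $\PP(\mathcal E_L)\ge1-e^{-cn}$.
\end{lemma}
\begin{proof}
The norm is convex in each diagonal matrix separately, so it suffices to treat entries $\pm1$. Fix the signs and write the product as $W_0^qP$, with $P=I$ if $q=m+1$. Condition on $P$, which is independent of $W_0^q$. Each entry of $W_0^qP$ is a centered Gaussian with variance at most $\|P\|_{\op}^2/n$, so $\E\|W_0^qP\|_4^4\le3\|P\|_{\op}^4$. The map $W\mapsto\|WP\|_4$ is $\|P\|_{\op}$-Lipschitz. By (F2),
\[
\PP\big(\|W_0^qP\|_4>(2+2\sqrt L)\|P\|_{\op}\big)\le e^{-2Ln}.
\]
Take a union bound over at most $L^22^{Ln}$ choices of $m$, $q$ and signs. The operator norm bounds follow from (F2), and they give $\|P\|_{\op}\le3^L$.
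\end{proof}

\begin{lemma}\label{lem:cov}
On $\mathcal E_l$, suppose that $\|W^q-W_0^q\|\le1$ for $2\le q\le l$. Then $\Cov_\epsilon[g^l(x)]\preceq CI$, where $C$ does not depend on $x$, $W^1$ or the biases.
\end{lemma}
\begin{proof}
\emph{Step 1: $W^q=W_0^q$ for $q\ge2$.} Fix $m\le l$ and a realization of the masks. Set $H^m=I$ and, for $q>m$,
\[
J^q=W_0^qH^{q-1},\qquad H^q=\operatorname{diag}\big(\epsilon^q\odot\sigma'(z^q)\big)J^q .
\]
On $\mathcal E_l$ we have $\|H^q\|_{\op}\le C$ and $\|J^q\|_4\le C$. Resampling $\epsilon^m_r$ changes $g^m$ by $\tau_re_r$, where $e_r$ is the $r$th basis vector and $|\tau_r|\le C$. Write the resulting change of $g^q$ as $\tau_rH^qe_r+E_r^q$, so that $E_r^m=0$. The change of $z^q$ is then $\tau_rJ^qe_r+W_0^qE_r^{q-1}$. Apply
\[
|\sigma(z+u+e)-\sigma(z)-\sigma'(z)u|\le C(u^2+|e|)
\]
in each coordinate. This gives $\|E_r^q\|^2\le C\sum_j(J^q_{jr})^4+C\|E_r^{q-1}\|^2$. The matrices $J^q$ do not depend on $r$, so summing over $r$ and inducting on $q$ gives $\sum_r\|E_r^l\|^2\le C$. For a unit vector $v$,
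\[
\sum_r\big(v\cdot(\tau_rH^le_r+E_r^l)\big)^2\le C\|(H^l)^\top v\|^2+2\sum_r\|E_r^l\|^2\le C .
\]
Summing over $m$ and using (F1), we obtain $\Var[v\cdot g^l]\le C$. The values of $x$, $W^1$ and the biases played no role.

\emph{Step 2: general weights.} Fix $x$ and put $U^q=W^q-W_0^q$. Define a second network $\hat g$ with the same first layer and the same masks. For $q\ge2$, give it the weights $W_0^q$ and the deterministic biases $b^q+U^q\bar g^{q-1}(x)$. Step~1 applies to $\hat g$, and
\[
z^q-\hat z^q=W_0^q(g^{q-1}-\hat g^{q-1})+U^q(g^{q-1}-\bar g^{q-1}).
\]
We show by induction that $\E\|g^q-\hat g^q\|^2\le C$ and $\Cov[g^q]\preceq CI$. Both hold for $q=1$. If they hold for $q-1$, the last term above has second moment at most $\|U^q\|^2\,\|\Cov[g^{q-1}]\|_{\op}\le C$. Hence $\E\|g^q-\hat g^q\|^2\le C\,\E\|z^q-\hat z^q\|^2\le C$. For a unit vector $v$, it follows that $\Var[v\cdot g^q]\le2\Var[v\cdot\hat g^q]+2\E\|g^q-\hat g^q\|^2\le C$.
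\end{proof}

\begin{lemma}\label{lem:gram}
With probability at least $1-e^{-cn}$, at $\theta_0$ we have $\|G^lu\|^2\ge cn\|u\|^2$ for all $l\le L$ and $u\in\R^N$.
\end{lemma}
\begin{proof}
Given the weights of the earlier layers, the rows of $G^l$ are i.i.d.\ vectors in $[-1,1]^N$. We apply (F3) to the $N^2$ entries of $(G^l)^\top G^l/n$. It then suffices to show that the second-moment matrix of one row is at least $cI$. For $l=1$, this follows from (F5), continuity, and the full support of the Gaussian law.

For $l\ge2$, condition on earlier weights that satisfy $\mathcal E_{l-1}$ and the claim for $l-1$. Write $g_i=g^{l-1}(x_i)$ and fix a unit vector $u$. The inner product of a row with $u$ is
\[
F(w,b)=\sum_iu_i\,\E_\epsilon\sigma(w\cdot g_i+b),\qquad w\sim\mathcal N(0,I/n),\quad b\sim\mathcal N(0,1).
\]
Bessel's inequality for the orthonormal variables $\sqrt n\,w_r$, followed by Gaussian integration by parts, gives
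\[
\E F^2\ge n\|\E[Fw]\|^2=\frac1n\|\E\nabla_wF\|^2=\frac1n\Big\|\sum_iu_i\,\E_\epsilon[m(g_i)g_i]\Big\|^2 .
\]
Here $m(g)=\E\,\sigma'\big(Z\sqrt{1+\|g\|^2/n}\big)$ with $Z\sim\mathcal N(0,1)$. The function $\sigma'$ is continuous, nonnegative and not identically zero, and $\|g_i\|^2\le Cn$. Therefore $c\le m(g_i)\le C$.

By Lemma~\ref{lem:cov} and Cauchy--Schwarz, $|\Cov(m(g_i),v\cdot g_i)|\le C$ for every unit vector $v$. So $\E_\epsilon[m(g_i)g_i]$ is within distance $C$ of $\E_\epsilon[m(g_i)]\,\bar g_i$. The claim for $l-1$, applied to the coefficients $u_i\E_\epsilon m(g_i)$, now gives $\E F^2\ge(c\sqrt n-C)^2/n$. This is bounded below for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
Work on the events of Lemmas~\ref{lem:four} and~\ref{lem:gram}, and take $\rho\le1$. Then (P2) is Lemma~\ref{lem:cov}.

For (P1), compare $\theta$ and $\theta_0$ at a training input, with the same masks. We have $\|z^1-z^1_0\|\le C\rho\sqrt n$ and, for $l\ge2$,
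\[
\|z^l-z_0^l\|\le3\|g^{l-1}-g_0^{l-1}\|+\rho\|g^{l-1}\|+\rho\sqrt n .
\]
By induction, each $G^l$ changes by at most $C\rho\sqrt n$. So there is a constant $\kappa\in(0,1]$ such that, for all sufficiently small $\rho$, the bound $\|G^lu\|^2\ge\kappa n\|u\|^2$ holds on the ball for every $l$.

For (P3), we first show that for one layer of masks $\epsilon$ and any fixed $u\in\R^n$ and $b\in\R$,
\begin{equation}\label{eq:pz}
\PP(|u\cdot\epsilon+b|\ge c\|u\|)\ge c .
\end{equation}
Indeed, $X=u\cdot\epsilon+b$ satisfies $\E X^2=\lambda\|u\|^2+(\E X)^2$ and $\E X^4\le C(\|u\|^4+(\E X)^4)$, so (F4) applies.

An entry of $W_0^L$ has absolute value below $\kappa/(8\sqrt n)$ with probability at most $\kappa/8$. By (F3) and a union bound, with probability at least $1-e^{-cn}$ every row has at most $\kappa n/4$ such entries. We add this to our event.

Let $s=\sigma(z^{L-1}(x_1))$. Since $\|s\|^2\le n$ and $\E\|s\|^2\ge\|\bar g^{L-1}(x_1)\|^2\ge\kappa n$, we have $\|s\|^2\ge\kappa n/2$ with probability at least $\kappa/2$. In that case each row $W^L_{j:}$ satisfies
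\[
\|W^L_{j:}\odot s\|\ge\frac{\kappa}{8\sqrt n}\sqrt{\frac{\kappa n}{4}}-\rho\ge\frac{\kappa^{3/2}}{32},
\]
once $\rho\le\kappa^{3/2}/32$. Now $z_j^L=(W^L_{j:}\odot s)\cdot\epsilon^{L-1}+b_j^L$, and $\epsilon^{L-1}$ is independent of $s$. By \eqref{eq:pz}, $\PP(|z_j^L|\ge c)\ge c$. As $\sigma$ is strictly increasing with $\sigma(0)=0$, we get $\E\,\sigma(z_j^L)^2\ge c$ for \emph{every} $j$.

The variable $\|v\odot\sigma(z^L)\|^2$ is at most $\|v\|^2$ and has mean at least $c\|v\|^2$. It is therefore at least $c\|v\|^2/2$ with probability at least $c/2$. Applying \eqref{eq:pz} to $\epsilon^L$ proves (P3).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep} and Corollary~\ref{cor:warm}}\label{app:deep}
We work on the event of Proposition~\ref{prop:reg}. Write $G=G^L$, and let $Y\in\R^{k\times N}$ have columns $y_i$.

\emph{Step 1: two gradient inequalities.} Let $\theta$ lie in the ball and suppose $R=R(a,\theta)\le M$. Apply (P3) to the largest row of $a$. With Assumption~\ref{as:loss}, this gives $\min(\|a\|,\|a\|^2)\le CR$. Jensen's inequality gives the same bound for each column of $aG-Y$. Since $R\le M$,
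\begin{equation}\label{eq:coercive}
\|a\|^2\le CR,\qquad\|aG-Y\|^2\le CR .
\end{equation}
If a readout $\tilde a$ satisfies $\tilde aG=Y$, its mean predictions are exact, and (P2) gives $R(\tilde a,\theta)\le C\|\tilde a\|^2$. By convexity in the readout,
\begin{equation}\label{eq:convex}
\|\nabla_aR\|\,\|a-\tilde a\|\ge R-C\|\tilde a\|^2 .
\end{equation}
Let $G^+=(G^\top G)^{-1}G^\top$. By (P1), $\|G^+\|_{\op}\le C/\sqrt n$. We use two choices of $\tilde a$, and bound both by \eqref{eq:coercive}.
\begin{itemize}
\item For $\tilde a=YG^+$, we have $\|\tilde a\|^2\le C/n$ and $\|a-\tilde a\|^2\le C(R+1/n)$.
\item For $\tilde a=a-(aG-Y)G^+$, we have $\|a-\tilde a\|^2\le CR/n$ and $\|\tilde a\|^2\le2\|a\|^2+CR/n$.
\end{itemize}
Insert these in \eqref{eq:convex}. For a large constant $K$ and large $n$,
\begin{align}
R>K/n&\ \Longrightarrow\ \|\nabla_aR\|^2\ge cR,\label{eq:slow}\\
R>K\|a\|^2&\ \Longrightarrow\ \|\nabla_aR\|^2\ge cnR.\label{eq:fast}
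\end{align}

\emph{Step 2: the trajectory.} Put $\nu=(-\dot R)^{1/2}$ and $s^2=\|a(0)\|^2+1/n$. By \eqref{eq:energy} and the bounds on the learning rates,
\[
\|\dot a\|=\|\nabla_aR\|\le\nu,\qquad\|\dot\theta\|_*\le\sqrt\eta\,\nu .
\]
If $R>0$ and $\nu^2\ge\gamma R$ on an interval $[t',t'')$, then on that interval
\begin{equation}\label{eq:length}
R(t)\le R(t')e^{-\gamma(t-t')},\qquad\int_{t'}^{t''}\nu\,dt\le\int_{t'}^{t''}\frac{-\dot R}{\sqrt{\gamma R}}\,dt\le2\sqrt{R(t')/\gamma}.
\end{equation}
Let $T\in(0,\infty]$ be the first time at which $\|\theta-\theta_0\|_*=\rho$. Define
\[
t_2=\min\big(T,\inf\{t:R\le K/n\}\big),\qquad t_1=\min\big(t_2,\inf\{t:R\le K\|a\|^2\}\big).
\]
On $[0,t_1)$, inequality \eqref{eq:fast} applies and $R>K/n$. By \eqref{eq:length}, $t_1\le C(\log n)/n\le1$ and $\int_0^{t_1}\nu\le C/\sqrt n$. Hence $\|a(t)\|\le Cs$ on $[0,t_1]$.

If $t_1<t_2$, then $R(t_1)\le K\|a(t_1)\|^2\le Cs^2$, and \eqref{eq:slow} applies on $[t_1,t_2)$. There $R(t)\le Cs^2e^{-ct}$, so $t_2<\infty$. Also $\int_{t_1}^{t_2}\nu\le Cs$.

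In either case, $\|\theta(t)-\theta_0\|_*\le C\sqrt\eta\,s\le\rho/2$ on $[0,t_2]$, if the constant in \eqref{eq:small} is small enough. Thus $t_2<T$ and $R(t_2)\le K/n$. Since $R$ never increases, $R(t)\le C\Delta(t)$ for all $t\ge t_1$. This proves (i).

\emph{Step 3: all inputs.} For $t\ge t_2$, Cauchy--Schwarz gives
\[
\|\theta(t)-\theta(t_2)\|_*\le\sqrt{\eta\,t\,R(t_2)}\le\sqrt{\eta tK/n}.
\]
So $\theta(t)$ stays in the ball for $t\le cn/\eta$. For such $t$, (P2) gives $\sup_x\Var[f_t(x)]\le C\|a(t)\|^2$. Before $t_1$, we have $\|a(t)\|^2\le Cs^2\le C\Delta(t)$. After $t_1$, \eqref{eq:coercive} gives $\|a(t)\|^2\le CR(t)\le C\Delta(t)$. This proves (ii).

\emph{Step 4: lower bounds.} The first bound in (iii) is (P3), with $v$ the largest row of $a(0)$ and $y=v\cdot\bar g^L(x_1)$. For the second, let $a_j$ be the columns of $a$ and condition on all masks except $\epsilon^L$. For any parameters, the law of total variance, Cauchy--Schwarz and Jensen's inequality give
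\[
\Var[f(x)]\ge\lambda\,\E\sum_j\|a_j\|^2\sigma(z_j^L)^2\ge\frac\lambda n\,\E\Big\|\sum_ja_j\sigma(z_j^L)\Big\|^2\ge\frac\lambda n\|\E f(x)\|^2 .
\]
Moreover $\ell_i(\E f_t(x_i))\le R(t)$. If $y_i\neq0$, then (i) gives $\|\E f_t(x_i)\|\ge\|y_i\|/2$ once $t$ and $n$ exceed a constant. This proves (iii). $\square$

\medskip
For Corollary~\ref{cor:warm}, apply Step~3 with $\eta=0$. During the warm-up, $\theta=\theta_0$, $R(t)\le M$, and $\|a(t)\|^2\le C(M^2e^{-ct}+1/n)$. At time $C\log(2+\eta)$ the readout therefore satisfies Assumption~\ref{as:start} and \eqref{eq:small}, provided that $\eta/n$ is below a small constant. Theorem~\ref{thm:deep} holds for all initial readouts simultaneously, so it applies to this one. $\square$

\subsection{Proof of Theorem~\ref{thm:units} and Corollary~\ref{cor:test}}\label{app:units}
Let $\phi(\xi)=(\phi_i(\xi))_{i\le N}$, and let $S\subseteq\R^N$ be the span of all these vectors. By overparametrization, the rows of the label matrix $Y$ lie in $S$. Choose a basis $\phi(\zeta_1),\dots,\phi(\zeta_r)$ of $S$.

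By continuity, there is $\delta>0$ with two properties. First, the closed balls $B_m$ of radius $2\delta$ around the $\zeta_m$ are disjoint. Second, any vectors $\psi_m\in\operatorname{conv}\phi(B_m)$, $m\le r$, form a basis of $S$, and
\[
Y=\sum_mu_m\psi_m^\top\quad\text{for some }u_m\in\R^k\text{ with }\|u_m\|\le C .
\]
By full support and (F3), there is $\kappa>0$ such that, with probability at least $1-e^{-cn}$, at least $2\kappa n$ units start within $\delta$ of each $\zeta_m$.

By \eqref{eq:energy} and Cauchy--Schwarz, $\sum_j\|\xi_j(t)-\xi_j(0)\|^2\le tM$. So at any time $t\le T:=\kappa\delta^2n/M$, at most $\kappa n$ units are farther than $\delta$ from their starting points. Each set $I_m=\{j:\xi_j(t)\in B_m\}$ then has at least $\kappa n$ elements.

Let $\psi_m$ be the average of $\phi(\xi_j(t))$ over $I_m$. Define a readout $\tilde a$ whose columns are $u_m/|I_m|$ for $j\in I_m$ and zero elsewhere, including on $h$. Its mean predictions are exact, and $\|\tilde a\|^2\le C/n$. The units it uses are uncorrelated with bounded variance, so $R(\tilde a,\theta(t))\le C/n$. By convexity, for almost every $t\le T$,
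\[
R(t)\le\frac Cn-\langle\dot a,a-\tilde a\rangle\le\frac Cn-\frac12\frac{d}{dt}\|a\|^2+\|\dot a\|^2 ,
\]
where we used $\langle\dot a,\tilde a\rangle\le\|\dot a\|^2+\|\tilde a\|^2/4$. Now integrate, and use the monotonicity of $R$ and $\int\|\dot a\|^2\le M$. This gives $tR(t)\le Ct/n+M^2/2+M$ for $t\le T$. For $t>T$, we have $R(t)\le R(T)\le C/n$. $\square$

\medskip
We turn to Corollary~\ref{cor:test}. The layer in \eqref{eq:shallow} is overparametrized by (F5), and
\[
\Var[f(x)]=\lambda\sum_j\|a_j\|^2\sigma(w_j\cdot x+b_j)^2 .
\]
Suppose $x=\sum_i\mu_ix_i$ with $\sum_i\mu_i=1$, and put $\Lambda=\sum_i|\mu_i|\ge1$. The preactivations of any one unit satisfy $z(x)=\sum_i\mu_iz(x_i)$. Hence $|\sigma(z(x))|\le\Lambda'\max_i|\sigma(z(x_i))|$, where
\begin{itemize}
\item $\Lambda'=\Lambda$ for tanh, which is odd and concave on $[0,\infty)$;
\item $\Lambda'=\Lambda/\gamma$ for a leaky ReLU with slope $\gamma\in(0,1)$;
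\item $\Lambda'=1$ for the ReLU, if all $\mu_i\ge0$.
\end{itemize}
For all parameters, therefore, $\Var[f(x)]\le(\Lambda')^2\sum_i\Var[f(x_i)]\le(\Lambda')^2R$. This proves (i).

If $x$ is outside the convex hull, a separating hyperplane shows that the open set
\[
U=\{(w,b):w\cdot x+b>1\text{ and }w\cdot x_i+b<0\text{ for all }i\}
\]
is nonempty. The loss is locally independent of the parameters of a unit in $U$, including its $a_j$. Such a unit never moves. By (F3), with probability at least $1-e^{-c_xn}$, at least $c_xn$ units start in $U$ with $\|a_j\|^2\ge\alpha^2/n$. They contribute at least $\lambda c_x\alpha^2$ to the variance at all times. $\square$

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
Write $\xi=(w,b)$, $\phi(\xi)=(\tanh(wx_i+b))_{i\le N}$ and $u_j=a_j\phi(\xi_j)$. Let $y\in\R^N$ be the label vector and $r=y-\sum_ju_j$ the residual. Then
\[
R=\|r\|^2+\lambda\sum_j\|u_j\|^2 ,
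\]
and the second term is the total training variance. Define $P_r(a,\xi)=\lambda a^2\|\phi(\xi)\|^2-2a\langle r,\phi(\xi)\rangle$. For any other parameters, marked with primes, expanding the square gives
\begin{equation}\label{eq:split}
R'-R=\Big\|\sum_j(u_j'-u_j)\Big\|^2+\sum_j\big[P_r(a_j',\xi_j')-P_r(a_j,\xi_j)\big].
\end{equation}
So if every unit is at a strict local minimum of $P_r$, the network is at a strict local minimum of $R$.

\medskip
\noindent\emph{Proof of (i). Step 1: the labels.} Let $\zeta_0=(1,0)$ and $\zeta_1=(1,1)$. At these two points, the partial derivatives of $\tanh(wx+b)$ in $(w,b)$ of order at most two are the twelve functions
\[
x^j\tanh^{(m)}(x+b),\qquad0\le j\le m\le2,\quad b\in\{0,1\}.
\]
They are linearly independent. Indeed, a linear relation extends to complex $x$, and the two shifts have disjoint infinite sets of poles. At each pole of one shift, $\tanh^{(m)}$ has order exactly $m+1$. The polynomial multiplying $\tanh''$ therefore has infinitely many zeros and vanishes. The same argument then applies to $\tanh'$ and to $\tanh$.

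The determinant of these functions at $x_1,\dots,x_{12}$ is thus a nonzero analytic function of the inputs, so it is nonzero almost everywhere. For such inputs, a choice of $r^0\in\R^N$ can prescribe the second-order Taylor polynomials of $\psi(\xi)=\langle r^0,\phi(\xi)\rangle$ at both points. Also $\phi(\zeta_0),\phi(\zeta_1)\ne0$. We make $\psi$ agree to second order with
\[
-\|\xi-\zeta_0\|^2\ \text{ at }\zeta_0,\qquad\lambda\|\phi(\zeta_1)\|\,\|\phi(\xi)\|-\|\xi-\zeta_1\|^2\ \text{ at }\zeta_1 .
\]
Near $(1,\zeta_1)$, up to a constant and third-order terms,
\[
P_{r^0}(a,\xi)=\lambda\big(a\|\phi(\xi)\|-\|\phi(\zeta_1)\|\big)^2+2a\|\xi-\zeta_1\|^2 .
\]
So $(1,\zeta_1)$ is a stationary point of $P_{r^0}$ with positive definite Hessian. Set $y^0=r^0+\phi(\zeta_0)+\phi(\zeta_1)$.

\emph{Step 2: a reduced problem.} Consider
\[
F_{s,y}(A,\xi,a,\chi)=\|A\phi(\xi)+a\phi(\chi)-y\|^2+\lambda sA^2\|\phi(\xi)\|^2+\lambda a^2\|\phi(\chi)\|^2 .
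\]
Up to a constant,
\[
F_{0,y^0}=\|A\phi(\xi)+a\phi(\chi)-\phi(\zeta_0)-\phi(\zeta_1)\|^2-2A\psi(\xi)+P_{r^0}(a,\chi).
\]
At $(1,\zeta_0,1,\zeta_1)$, each of the three terms is stationary with positive semidefinite Hessian. A common null vector has no $\xi$-component by the second term and no $(a,\chi)$-component by the third. It then has no $A$-component by the first. So the Hessian of $F_{0,y^0}$ is positive definite. By the implicit function theorem, this stationary point continues to a stationary point $(A,\xi,a,\chi)$ of $F_{s,y}$, continuously in $(s,y)$ near $(0,y^0)$.

\emph{Step 3: the wide network.} Put $r=y-A\phi(\xi)-a\phi(\chi)$. The stationarity equations imply that $(sA,\xi)$ and $(a,\chi)$ are stationary points of $P_r$. The Hessian at $(a,\chi)$ is positive definite by continuity. At $(sA,\xi)$, the equation for $\xi$ reads $2\nabla\langle r,\phi\rangle=\lambda sA\nabla\|\phi\|^2$. Hence
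\[
\partial_a^2P_r=2\lambda\|\phi(\xi)\|^2,\qquad\partial_a\nabla_\xi P_r=\lambda sA\nabla\|\phi\|^2=O(s),\qquad\nabla_\xi^2P_r=s\,(4I+o(1)),
\]
as $(s,y)\to(0,y^0)$. The Schur complement is $s(4I+o(1))$. This Hessian is therefore positive definite for all small $s>0$ and all $y$ in a fixed neighborhood of $y^0$.

Take $s=1/(n-1)$. Give $n-1$ units the parameters $(sA,\xi)$ and the last unit the parameters $(a,\chi)$. The residual of this network is $r$, so by \eqref{eq:split} it is a strict local minimum. After shrinking the neighborhood if necessary, its variance is at least $\lambda a^2\|\phi(\chi)\|^2\ge\lambda\|\phi(\zeta_1)\|^2/2$.

\medskip
\noindent\emph{Proof of (ii).} Stationarity in $a_j$ gives $\langle r,u_j\rangle=\lambda\|u_j\|^2$. Summing over $j$ gives $R_0=\langle r,y\rangle$. Choose $j$ with $\lambda\|u_j\|^2\le R_0/n$, and shrink $a_j$ linearly to zero. By \eqref{eq:split}, the loss rises monotonically, by a total of
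\[
(1+\lambda)\|u_j\|^2\le\frac{1+\lambda}{\lambda n}R_0 .
\]
The residual is now $r'=r+u_j$, and $\xi_j$ can move without changing the loss. By (F5), we can fix a basis of $\R^N$ made of feature vectors. One of them, $\phi(\xi)$, satisfies $|\langle r',\phi(\xi)\rangle|\ge\gamma\|r'\|\|\phi(\xi)\|$, where $\gamma>0$ depends only on the inputs. Move $\xi_j$ to $\xi$, and then move $a_j$ linearly to its optimal value. The loss decreases monotonically, by at least $\gamma^2\|r'\|^2/(1+\lambda)$.

If the final loss is not below $R_0$, then $\gamma\|r'\|\le(1+\lambda)\|u_j\|$. Hence $\|r\|\le C\|u_j\|\le C\sqrt{R_0/n}$. Together with $R_0\le\|r\|\|y\|$, this gives $R_0\le C/n$. $\square$

\begin{thebibliography}{99}\small
\bibitem[Boucheron et al.(2013)]{boucheron} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Chizat et al.(2025)]{chizat} L.~Chizat, P.~Marion and Y.~Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554.
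\bibitem[Daniely(2017)]{daniely} A.~Daniely. SGD learns the conjugate kernel class of the network. \emph{NeurIPS}, 2017.
\bibitem[Davidson and Szarek(2001)]{davidson} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Davis et al.(2020)]{davis} D.~Davis, D.~Drusvyatskiy, S.~Kakade and J.~Lee. Stochastic subgradient method converges on tame functions. \emph{Found.\ Comput.\ Math.}, 2020.
\bibitem[Ding et al.(2019)]{ding} T.~Ding, D.~Li and R.~Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.
\bibitem[Foong et al.(2020)]{foong} A.~Foong, D.~Burt, Y.~Li and R.~Turner. On the expressiveness of approximate inference in Bayesian neural networks. \emph{NeurIPS}, 2020.
\bibitem[Freeman and Bruna(2017)]{freeman} C.~D.~Freeman and J.~Bruna. Topology and geometry of half-rectified network optimization. \emph{ICLR}, 2017.
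\bibitem[Fukumizu and Amari(2000)]{fukumizu} K.~Fukumizu and S.~Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks}, 2000.
\bibitem[Gal and Ghahramani(2016)]{gal} Y.~Gal and Z.~Ghahramani. Dropout as a Bayesian approximation. \emph{ICML}, 2016.
\bibitem[Jacot et al.(2018)]{jacot} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Leshno et al.(1993)]{leshno} M.~Leshno, V.~Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 1993.
\bibitem[Li et al.(2018)]{li} D.~Li, T.~Ding and R.~Sun. On the benefit of width for neural networks: disappearance of bad basins. arXiv:1812.11039.
\bibitem[Liao and Kyrillidis(2021)]{liao} F.~Liao and A.~Kyrillidis. On the convergence of shallow neural network training with randomly masked neurons. arXiv:2112.02668.
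\bibitem[Maass and Chizat(2026)]{maass} J.~Maass and L.~Chizat. Dropout and random gradient masking are asymptotically equivalent in large ResNets. arXiv:2607.16761.
\bibitem[Mianjy and Arora(2020)]{mianjy} P.~Mianjy and R.~Arora. On convergence and generalization of dropout training. \emph{NeurIPS}, 2020.
\bibitem[Nguyen(2021)]{nguyen21} Q.~Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. \emph{ICML}, 2021.
\bibitem[Nguyen and Mondelli(2020)]{nguyenmondelli} Q.~Nguyen and M.~Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. \emph{NeurIPS}, 2020.
\bibitem[Nguyen et al.(2019)]{nguyen19} Q.~Nguyen, M.~Mukkamala and M.~Hein. On the loss landscape of a class of deep neural networks with no bad local valleys. \emph{ICLR}, 2019.
\bibitem[Oymak and Soltanolkotabi(2019)]{oymak} S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? \emph{ICML}, 2019.
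\bibitem[Sicking et al.(2020)]{sicking} J.~Sicking, M.~Akila, T.~Wirtz, S.~Houben and A.~Fischer. Characteristics of Monte Carlo dropout in wide neural networks. arXiv:2007.05434.
\bibitem[Srivastava et al.(2014)]{srivastava} N.~Srivastava, G.~Hinton, A.~Krizhevsky, I.~Sutskever and R.~Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. \emph{JMLR}, 2014.
\bibitem[Verdoja and Kyrki(2020)]{verdoja} F.~Verdoja and V.~Kyrki. Notes on the behavior of MC dropout. arXiv:2008.02627.
\bibitem[Yang and Hu(2021)]{yang} G.~Yang and E.~Hu. Tensor programs IV: feature learning in infinite-width neural networks. \emph{ICML}, 2021.
\bibitem[Ziyin et al.(2022)]{ziyin} L.~Ziyin, H.~Zhang, X.~Meng, Y.~Lu, E.~Xing and M.~Ueda. Stochastic neural networks with infinite width are deterministic. arXiv:2201.12724.
\end{thebibliography}
\end{document}
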